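# When is a COGARCH(p,q) model a limit of GARCH processes?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which COGARCH(p,q) models are limits of equally spaced GARCH processes with i.i.d. innovations and non-negative ARCH(∞) coefficients. Convergence is in the Skorokhod topology and concerns either price and variance together or, for centered noise and fixed initial values, the price together with its terminal second moment. The criterion is the non-negativity of two explicit functions. Unlike the COGARCH(1,1), a higher order model can fail it when the noise has a Brownian part: every stationary model with $p<q$ fails on long intervals once that part is large enough. When the criterion holds, a GARCH(q,q) sequence suffices. Under Bollerslev's sign constraints, a model of minimal order $q\ge2$ instead needs a number of lags proportional to the sample size. We also identify the high frequency limit of the pseudo log-likelihood.

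## 1 Introduction

Klüppelberg et al. (2004) proposed the COGARCH(1,1) model, in which one Lévy process drives both price and variance. Its link with discrete time is well understood. Kallsen and Vesenmayer (2009) show that every COGARCH(1,1) is a limit in law of GARCH(1,1) processes, while Maller et al. (2008) give an approximation in probability and base a pseudo-likelihood on it.

Higher orders were defined by Brockwell et al. (2006) through an analogy with the GARCH(p,q) equations. Iacus et al. (2015, 2018) extend the approximation and the pseudo-likelihood to these models. Their recursion is driven by squared innovations, whereas the continuous model is driven by squared jumps only. The two agree in the limit for the compound Poisson and finite variation noises of Iacus et al. (2015), but not in the presence of a Brownian part. In another direction, GARCH processes with a growing number of lags lead to delay equations; see Nie (2018) and the theses of Lorenz and Tran discussed there.

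In this paper we ask whether every COGARCH(p,q) is a limit of *some* GARCH sequence, with orders, coefficients and innovation laws chosen freely. In the two senses of Definition 5 the answer is no, and we give a necessary and sufficient condition. For stationary models it yields a critical Brownian variance, which we compute for $q=2$. We also show that, even for pure jump noise, a GARCH with non-negative coefficients needs asymptotically all available lags to approximate a model of minimal order $q=2$.

Absorbing the Brownian variance into the drift is a known device (Nie, 2018, Remark 4.3), and kernels with non-negative resolvents were studied by Clément and Nohel (1981). Our main point is that every approximating sequence is forced to use the resolvent kernel, which need not be non-negative.

Section 2 collects definitions and known limit theorems. Section 3 proves the characterization, Section 4 treats the critical variance and the number of lags, and Section 5 concerns the pseudo log-likelihood.

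## 2 Preliminaries

Fix $T>0$ and integers $N=N_n\to\infty$. Put $\delta=T/N$ and $t_i=i\delta$. The index $n$ is often omitted. We write $\rho$ for the Skorokhod $J_1$ distance on $[0,T]$, $\Rightarrow$ for convergence in law, $[Z]$ for quadratic variation and $*$ for convolution on $[0,\infty)$. For a function, $\|\cdot\|$ is the supremum norm on $[0,T]$. Compactly supported test functions are extended by zero.

**Definition 1.** A *GARCH sequence* is given, for each $n$, by
$$X_i=\sqrt{v_{i-1}}\,\xi_i,\qquad v_i=\omega_i+\sum_{j=1}^{i}\psi_{i-j}X_j^2. \tag{1}$$
Here $\xi_1,\dots,\xi_N$ are i.i.d., the $\psi_j\ge0$ are constants, and $(\omega_0,\dots,\omega_N)$ is a non-negative random vector independent of the innovations. We set
$$G^n_t=\sum_{t_j\le t}X_j,\qquad L^n_t=\sum_{t_j\le t}\xi_j,\qquad V^n_t=v_{\lfloor t/\delta\rfloor}.$$

The sign conditions say exactly that $v_i\ge0$ for all values of the past returns, which is the requirement of Nelson and Cao (1992). Any recursion
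$$v_i=w+\sum_{l=0}^{r-1}\phi_lX_{i-l}^2+\sum_{l=1}^{r}\beta_lv_{i-l} \tag{2}$$
can be solved in the form (1). The $\omega_i$ collect the constant and the presample values, and
$$\psi_j=\sum_{l=1}^r\beta_l\psi_{j-l},\qquad r\le j<N. \tag{3}$$

**Definition 2.** The process (1) is *classical of order $r$* if (3) holds with all $\beta_l\ge0$. This includes the models of Bollerslev (1986), where every coefficient in (2) is non-negative.

Semimartingales $Z^n$ starting at zero are *predictably uniformly tight* (P-UT) if the variables $\int_0^TH\,dZ^n$ are bounded in probability, uniformly in $n$ and in elementary predictable $H$ with $|H|\le1$.

**Theorem 3** (Jacod and Shiryaev, 2003, Section VI.6). *Let $H^n$ be adapted and càdlàg.*

1. *Martingales bounded in $L^2$ are P-UT, as are adapted processes whose total variations are bounded in probability. Sums of P-UT sequences are P-UT.*
2. *If $Z^n$ is P-UT and $\|H^n\|$ is bounded in probability, then $\int H^n_-dZ^n$ is P-UT.*
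3. *If $Z^n$ is P-UT and $(H^n,Z^n)\Rightarrow(H,Z)$, then*
$$\Big(H^n,Z^n,\int H^n_-dZ^n,[Z^n]\Big)\Rightarrow\Big(H,Z,\int H_-dZ,[Z]\Big).$$

**Theorem 4** (Protter, 2005, Chapter II). *Let $Z$ be a semimartingale and $H$ be adapted and càdlàg. Uniformly in $i\le N$, in probability,*
$$\sum_{j\le i}H_{t_{j-1}}(Z_{t_j}-Z_{t_{j-1}})-\int_0^{t_i}H_-dZ\to0,\qquad \sum_{j\le i}H_{t_{j-1}}(Z_{t_j}-Z_{t_{j-1}})^2-\int_0^{t_i}H_-d[Z]\to0.$$

## 3 Main Result

Let $L$ be a Lévy process with non-zero Lévy measure and Brownian variance $\sigma^2\ge0$, and put $S_t=\sum_{s\le t}(\Delta L_s)^2$. We use the right-continuous version of the COGARCH(p,q) model, $1\le p\le q$:
$$dG_t=\sqrt{V_{t-}}\,dL_t,\qquad V_t=\alpha_0+\mathbf a^\top Y_t,\qquad dY_t=BY_t\,dt+\mathbf e\,V_{t-}\,dS_t .$$
Here $G_0=0$, $\alpha_0>0$, and $Y_0$ is independent of $L$. The vectors are $\mathbf e=(0,\dots,0,1)^\top$ and $\mathbf a=(a_1,\dots,a_p,0,\dots,0)^\top$ with $a_p\neq0$, and $B$ is the $q\times q$ companion matrix with last row $(-b_q,\dots,-b_1)$. Define
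$$a(z)=a_1+\dots+a_pz^{p-1},\qquad b(z)=z^q+b_1z^{q-1}+\dots+b_q,$$
$$k(t)=\mathbf a^\top e^{Bt}\mathbf e,\qquad g(t)=\alpha_0+\mathbf a^\top e^{Bt}Y_0 .$$
The Laplace transform of $k$ is $\hat k=a/b$.

**Standing assumptions.** The order is minimal, meaning that $a$ and $b$ have no common root. The roots of $b$ have negative real parts. We have $k\ge0$ on $[0,\infty)$, and a.s. $g\ge c$ on $[0,T]$ for some constant $c>0$.

With $J_t=\sum_{s\le t}(\Delta G_s)^2=\int_0^tV_-dS$,
$$V=g+k*dJ,\qquad d[G]=dJ+\sigma^2V\,dt. \tag{4}$$
Iterating the first equation gives $V\ge g\ge c$, as in Theorem 5.1 of Brockwell et al. (2006). Also $a_1/b_q=\int_0^\infty k>0$, so $a_1>0$.

We now express $V$ through the whole quadratic variation. Set
$$B_\sigma=B-\sigma^2\mathbf e\mathbf a^\top,\qquad k_\sigma(t)=\mathbf a^\top e^{B_\sigma t}\mathbf e,\qquad g_\sigma=g-\sigma^2k_\sigma*g .$$
The matrix $B_\sigma$ is the companion matrix of $b+\sigma^2a$. Hence
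$$\hat k_\sigma=\frac{a}{b+\sigma^2a},\qquad k=k_\sigma+\sigma^2k_\sigma*k. \tag{5}$$
By (4), $V+\sigma^2k*V=g+k*d[G]$. Subtracting from this equation its convolution with $\sigma^2k_\sigma$ gives
$$V=g_\sigma+k_\sigma*d[G]. \tag{6}$$
Taking Laplace transforms shows that $g_\sigma(t)=\alpha_\sigma+\mathbf a^\top e^{B_\sigma t}z_0$, where
$$\alpha_\sigma=\frac{\alpha_0b_q}{b_q+\sigma^2a_1},\qquad z_0=Y_0+\frac{\sigma^2\alpha_0}{b_q+\sigma^2a_1}(1,0,\dots,0)^\top .$$

**Definition 5.** A GARCH sequence *approximates* the model on $[0,T]$ if at least one of the following holds.

- **(A)** $(G^n,V^n)\Rightarrow(G,V)$ in the Skorokhod space of $\mathbb R^2$-valued paths.
- **(B)** $Y_0$ and the $\omega_i$ are deterministic, $L$ and the $\xi_i$ are centered with finite variance, $G^n\Rightarrow G$, and $E(G^n_T)^2\to EG_T^2$.

The model is then called a *GARCH limit* on $[0,T]$.

Condition (A) involves no moments, and (B) asks for no convergence of $V^n$. Replacing $(\xi,\omega,\psi)$ by $(\lambda\xi,\omega/\lambda^2,\psi/\lambda^2)$, $\lambda>0$, leaves $G^n$ unchanged. When working under (B) we therefore normalize so that $E\xi_i^2=m\delta$, where $m=EL_1^2$.

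We begin with an auxiliary result: the representation (6) is unique.

**Theorem 6.** *Let $K$ be a deterministic Radon measure on $[0,T)$, and let $\Omega$ be a random Radon measure on $(0,T)$, independent of $L$. Suppose that a.s.*
$$V\,dt=\Omega+K*d[G]\quad\text{on }(0,T). \tag{7}$$
*Then $K=k_\sigma\,dt$, and a.s. $\Omega=g_\sigma\,dt$.*

*Proof.* Put $D=K-k_\sigma dt$. Fix $f\in C_c(0,T)$ and let $h(s)=\int f(s+u)D(du)$. Comparing (6) and (7) gives $\int h\,d[G]=\int fg_\sigma\,dt-\Omega(f)$. By (4), this reads
$$\int_0^T\tilde h\,dJ=U-\Omega(f), \tag{8}$$
where
$$\tilde h(s)=h(s)+\sigma^2\int_s^Th(t)k(t-s)\,dt,\qquad U=\int_0^T(fg_\sigma-\sigma^2hg)\,dt .$$

Suppose that the continuous function $\tilde h$ is not zero. Changing the sign of $f$ if needed, we have $\tilde h\ge2\kappa>0$ on an interval $I$. Let $A$ be the event that $S$ increases by at least $M$ on $I$ and by at most $\eta$ on $[0,T]\setminus I$. Since $S$ is a non-zero subordinator without drift, $P(A)>0$ for all $M,\eta>0$.

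Let $x$ and $y$ be the increases of $J$ on $I$ and on its complement. On $A$,
$$x\ge cM,\qquad y\le\eta\big(\|g\|+\|k\|(x+y)\big).$$
For a small $\eta$ not depending on $M$, it follows that $\|\tilde h\|y\le\|g\|+\kappa x$. The left side of (8) is then at least $\kappa cM-\|g\|$, so
$$(|U|+\|g\|)+|\Omega(f)|\ge\kappa cM\quad\text{on }A .$$
Each of the two summands is independent of $A$. Conditioning on $A$ gives
$$P\big(|U|+\|g\|\ge\kappa cM/2\big)+P\big(|\Omega(f)|\ge\kappa cM/2\big)\ge1,$$
which is false for large $M$.

Thus $\tilde h=0$, and Gronwall's inequality gives $h=0$. Since $h(0)=0$ for every $f$, the measure $D$ vanishes on $(0,T)$. Then $h=D(\{0\})f$, so $D=0$. The formula for $\Omega$ follows from (6). ∎

For a GARCH sequence, let $\Lambda^n$, $\Omega^n$ and $K^n$ be the measures with masses $\delta v_i$, $\delta\omega_i$ and $\delta\psi_i$ at the points $t_i$, $0\le i<N$.

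**Theorem 7.** *The model is a GARCH limit on $[0,T]$ if and only if*
$$k_\sigma\ge0\quad\text{and a.s.}\quad g_\sigma\ge0\qquad\text{on }[0,T]. \tag{9}$$
*Every approximating sequence satisfies $K^n\to k_\sigma\,dt$ vaguely on $[0,T)$.*

*Under (9), the choice*
$$\xi_i=L_{t_i}-L_{t_{i-1}},\qquad\psi_j=k_\sigma(t_j),\qquad\omega_i=g_\sigma(t_i) \tag{10}$$
*satisfies a recursion (2) with $r=q$ for $i\ge q$, and $\rho\big((G^n,V^n),(G,V)\big)\to0$ in probability. It also satisfies (B) if $Y_0$ is deterministic and $L$ is centered with finite variance.*

*Proof.* There are four steps:

- convergence of the sequence (10);
- convergence of the noise and of the quadratic variation under (A);
- derivation of (7) under (A);
- derivation of (7) under (B).

*Step 1.* With (10) we have $v_i=\alpha_\sigma+\mathbf a^\top z_i$, where $z_i=e^{B_\sigma\delta}z_{i-1}+X_i^2\mathbf e$. The Cayley–Hamilton theorem for $e^{B_\sigma\delta}$ gives (2) with $r=q$.

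By Theorem 4, $\sum_{j\le i}V_{t_{j-1}}\xi_j^2-[G]_{t_i}\to0$ uniformly in $i$, in probability. Since $k_\sigma$ is $C^1$, summation by parts and (6) give
$$\epsilon_n:=\max_i\Big|\omega_i+\sum_{j\le i}\psi_{i-j}V_{t_{j-1}}\xi_j^2-V_{t_i}\Big|\xrightarrow{P}0 .$$
Moreover,
$$|v_i-V_{t_i}|\le\epsilon_n+\|k_\sigma\|\sum_{j\le i}|v_{j-1}-V_{t_{j-1}}|\,\xi_j^2 .$$
The discrete Gronwall inequality yields
$$\max_i|v_i-V_{t_i}|\le\epsilon_n\exp\Big(\|k_\sigma\|\sum_{j\le N}\xi_j^2\Big)\xrightarrow{P}0 .$$

The sums $\sum_{j\le i}(\sqrt{v_{j-1}}-\sqrt{V_{t_{j-1}}})\xi_j$ are integrals against $L$ of predictable processes tending uniformly to zero in probability. They therefore tend to zero in the same sense, and Theorem 4 gives $\max_i|G^n_{t_i}-G_{t_i}|\to0$ in probability. Finally, the step function through the grid values of a càdlàg path continuous at $T$ converges to that path in $\rho$. This proves convergence of the pair.

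In the centered, finite variance case with deterministic $Y_0$, the function $u(t)=EV_t$ is bounded by (4) and Gronwall's inequality, and it solves $u=g_\sigma+mk_\sigma*u$. The means $Ev_i$ solve
$$Ev_i=g_\sigma(t_i)+m\delta\sum_{j\le i}k_\sigma(t_{i-j})Ev_{j-1}.$$
Gronwall's inequality gives $\max_i|Ev_i-u(t_i)|\to0$. Hence $E(G^n_T)^2=m\delta\sum_{i<N}Ev_i\to m\int_0^Tu=EG_T^2$.

*Step 2.* Take any sequence satisfying (A), and put $H^n=\max(V^n,c/2)^{-1/2}$. With probability tending to one, $V^n\ge c/2$ on $[0,T]$, and then $L^n=\int H^n_-dG^n$. Define
$$d_n=NE[\xi_1;|\xi_1|\le1],\qquad s_n^2=NE[\xi_1^2;|\xi_1|\le1],\qquad C_n=\max(1,|d_n|+s_n).$$

The process $L^n$ is the sum of three parts: a martingale with variance at most $s_n^2$, a deterministic monotone function with total change $d_n$, and the partial sums of the $\xi_i$ with $|\xi_i|>1$. When $V^n\ge c/2$, each such $\xi_i$ satisfies $1<|\xi_i|\le\sqrt{2/c}\,|X_i|$. Tightness of $G^n$ therefore bounds the total variation of the third part in probability. By Theorem 3, $L^n/C_n$ is P-UT, and so is $G^n/C_n$.

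Suppose that $C_n\to\infty$ along a subsequence. Then $G^n/C_n\to0$. Theorem 3 gives first $L^n/C_n\to0$ and then $[L^n]_T/C_n^2\to0$, in probability. The smaller variable
$$C_n^{-2}\sum_i\xi_i^2\mathbf 1_{|\xi_i|\le1}$$
has mean $s_n^2/C_n^2$ and variance at most $C_n^{-2}$. Hence $s_n/C_n\to0$ and $|d_n|/C_n\to1$. The decomposition of $L^n$ now gives $|L^n_T|/C_n\to1$, a contradiction.

So $C_n$ is bounded and $G^n$ is P-UT. By Theorem 3,
$$(G^n,V^n,L^n,[G^n])\Rightarrow(G,V,L,[G]). \tag{11}$$

*Step 3.* Equation (1) says that
$$\Lambda^n=\Omega^n+K^n*d[G^n]\quad\text{on }[0,T). \tag{12}$$
For $T'<T$ and $\varepsilon=(T-T')/2$, it implies
$$\Omega^n[0,T)+K^n[0,T']\,[G^n]_\varepsilon\le\Lambda^n[0,T)=\int_0^TV^n_t\,dt. \tag{13}$$
The right side is bounded in probability, and $P([G]_\varepsilon>0)>0$. Thus the numbers $K^n[0,T']$ are bounded and the random measures $\Omega^n$ on $[0,T]$ are tight.

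Every subsequence has a further subsequence along which $K^n\to K$ vaguely on $[0,T)$ and $\Omega^n\Rightarrow\Omega$ jointly with (11). Since $\Omega^n$ is independent of $L^n$, the limit $\Omega$ is independent of $L$. The function $g=V-k*dJ$ is determined by $(G,V)$, so it remains independent of $L$ on the limit space.

For $f\in C_c(0,T)$, the functions $s\mapsto\int f(s+u)K^n(du)$ are equicontinuous and hence converge uniformly. Passing to the limit in (12) gives (7).

*Step 4.* Now assume (B). The $G^n$ are martingales bounded in $L^2$, so $(G^n,[G^n])\Rightarrow(G,[G])$. Since $E[G^n]_T\to E[G]_T$, the variables $[G^n]_T$ are uniformly integrable. Furthermore,
$$E[X_{i+1}^2\mid\xi_1,\dots,\xi_i]=m\delta v_i. \tag{14}$$
Taking expectations in (13) shows that the deterministic measures $\Omega^n$ and $K^n$ are locally bounded. Pass to a further subsequence with vague limits $\Omega$ and $K$.

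We first show that $K(\{0\})=0$. Let $\tau$ and $\tau_n$ be the first times at which $[G]$ and $[G^n]$ jump by more than $\eta$. Choose $\eta>0$ so that $P(\tau<T/2)>0$ and a.s. no jump of $[G]$ equals $\eta$. On $\{\tau_n=t_j\}$ we have $v_i\ge\eta\psi_{i-j}$ for $i\ge j$. For $\varepsilon<T/4$, (14) gives
$$E\big[[G^n]_{\tau_n+\varepsilon}-[G^n]_{\tau_n};\ \tau_n<T/2\big]\ge m\eta\,K^n[0,\varepsilon-\delta]\,P(\tau_n<T/2).$$

The time of the first jump exceeding $\eta$, and the value of the path at that time, are Skorokhod continuous at paths with no jump equal to $\eta$ (Jacod and Shiryaev, 2003, Section VI.2). With uniform integrability we obtain
$$E\big[[G]_{\tau+2\varepsilon}-[G]_\tau;\ \tau\le T/2\big]\ge m\eta\,K(\{0\})\,P(\tau<T/2).$$
The left side tends to zero with $\varepsilon$, so $K(\{0\})=0$.

Next let $0\le s<T$ and $f\in C_c(s,T)$. Let $\Phi$ be a bounded continuous function of the values of a path at finitely many times in $[0,s]$. By (14),
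$$E\Big[\Phi(G^n)\Big(\sum_{i<N}f(t_i)X_{i+1}^2-m\Lambda^n(f)\Big)\Big]=0 .$$
Insert (12) and pass to the limit, using uniform integrability. Since $[G]_t-m\int_0^tV\,du$ is a martingale, we get $E[\Phi(G)\mathcal R(f)]=0$, where
$$\mathcal R=V\,dt-\Omega-K*d[G].$$

As $Y_0$ is deterministic, $V$ is adapted to the filtration of $G$. Hence $t\mapsto\mathcal R(0,t]$ is a martingale of finite variation in that filtration, for $t<T$. It is predictable, because $K(\{0\})=0$ gives
$$(K*d[G])(0,t]=\int_{(0,t]}[G]_{t-u}\,K(du).$$
A predictable martingale of finite variation is constant. This proves (7).

In both cases Theorem 6 identifies the non-negative measures $K$ and $\Omega$ with $k_\sigma dt$ and $g_\sigma dt$. Continuity gives (9). The limit $K$ does not depend on the subsequence, so the whole sequence $K^n$ converges. ∎

**Remark.** Suppose that (9) fails, $Y_0$ is deterministic, and $L$ is centered with finite variance. Then $\inf E\rho(G',G)^2>0$. The infimum is over all $N$, all couplings, and all price processes $G'$ of the form (1) with deterministic $\omega_i$ and centered innovations of finite variance.

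Indeed, failure of (9) requires $\sigma>0$, so $G$ is not a step process. A sequence with distance tending to zero must therefore have $N\to\infty$. Since $|G'_T-G_T|\le\rho(G',G)$, it would satisfy (B). We do not know whether $G^n\Rightarrow G$ implies (9) when convergence of second moments is dropped from (B).

## 4 Critical Brownian Variance and Number of Lags

In this section we make condition (9) explicit, and then examine the effect of Bollerslev's constraints. Define
$$\sigma_*=\sup\{\sigma\ge0:\ k_\sigma\ge0\text{ on }[0,\infty)\}.$$
This number depends only on $\mathbf a$ and $B$.

**Theorem 8.** *Let $Y_0=0$, or let $Y$ be stationary. The model is a GARCH limit on every interval $[0,T]$ if and only if $\sigma\le\sigma_*$. Moreover:*

1. *$\sigma_*=\infty$ if $k$ is a positive combination of real exponentials, and in particular if $q=1$.*
2. *$\sigma_*<\infty$ whenever $p<q$.*
3. *$\sigma_*=0$ if some root of $b$ with maximal real part is real and multiple.*
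4. *If $q=2$, then $b(z)=(z+\lambda_1)(z+\lambda_2)$ with $0<\lambda_1\le\lambda_2$. If $a(-\lambda_2)<0$, then $\sigma_*=\infty$. Otherwise*
$$\sigma_*=\frac{\lambda_2-\lambda_1}{\sqrt{a(-\lambda_1)}+\sqrt{a(-\lambda_2)}} .$$

*Proof.* For $0\le\varsigma<\sigma$, (5) gives
$$k_\varsigma=\sum_{j\ge0}(\sigma^2-\varsigma^2)^j\,k_\sigma^{*(j+1)} .$$
Together with continuity in $\sigma$, this shows that $k_\sigma\ge0$ on $[0,\infty)$ exactly when $\sigma\le\sigma_*$. In that case (5) also gives $k_\sigma\le k$.

Assume $\sigma\le\sigma_*$. We must check that $g_\sigma\ge0$. The vector $Y_0$ lies a.s. in the closed convex cone generated by $\{e^{Bu}\mathbf e:u\ge0\}$. In the stationary case this holds because $Y_t-e^{Bt}Y_0$ lies in the cone and converges in law to $Y_0$ as $t\to\infty$.

The linear map $g\mapsto g-\sigma^2k_\sigma*g$ sends the constant $\alpha_0$ to a function bounded below by $\alpha_0(1-\sigma^2\hat k_\sigma(0))=\alpha_\sigma$. It sends $k(\cdot+u)$ to
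$$k(t+u)-\sigma^2\int_0^tk_\sigma(s)k(t+u-s)\,ds\ \ge\ k_\sigma(t+u)\ \ge\ 0 .$$
Hence $g_\sigma\ge\alpha_\sigma>0$, and Theorem 7 gives the first assertion.

(1) The function $\hat k$ decreases from $+\infty$ to $-\infty$ between consecutive poles, and from $0$ to $-\infty$ to the left of all poles. For $\sigma>0$, the equation $\hat k=-\sigma^{-2}$ thus has $q$ real solutions. These are the poles of $\hat k_\sigma$, and the residues $-1/(\sigma^4\hat k')$ are positive.

(2) Let $d=q-p+1\ge2$. Since $k(t)\sim a_pt^{d-1}/(d-1)!$ at zero, $a_p>0$. Choose $z$ with argument $\pi/d$ and modulus so large that $\zeta=b(z)/a(z)$ has negative real part. If $\sigma>0$ and $k_\sigma\ge0$, then $\operatorname{Re}z\ge0$ implies
$$|\zeta+\sigma^2|^{-1}=|\hat k_\sigma(z)|\le\hat k_\sigma(0)<\sigma^{-2}.$$
Therefore $\sigma^2<|\zeta|^2/(2|\operatorname{Re}\zeta|)$.

(3) Let $x_0<0$ be that root, and suppose $\sigma>0$ and $k_\sigma\ge0$. The derivative $\hat k_\sigma'=(a'b-ab')/(b+\sigma^2a)^2$ is continuous at $x_0$ and vanishes there. On the other hand, $k_\sigma\le k$, so the Laplace integral converges for $x>x_0$. For $x_0<x\le0$ it gives $\hat k_\sigma'(x)\le-\int_0^\infty tk_\sigma(t)\,dt<0$, a contradiction.

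(4) Note that $a_2=k(0)\ge0$. Let $P$ be a real monic quadratic. If its roots are not real, the inverse transform of $a/P$ changes sign. If they are $x_2\le x_1$, the inverse transform is
$$a_2e^{x_2t}+a(x_1)\frac{e^{x_1t}-e^{x_2t}}{x_1-x_2},$$
with the usual limit when $x_1=x_2$. This is non-negative exactly when $a(x_1)\ge0$. Taking $P=b$ shows that the roots of $b$ are real and, by minimality, that $a(-\lambda_1)>0$.

If $a(-\lambda_2)<0$, part 1 applies. Otherwise $a>0$ on $[-\lambda_2,\infty)$. Taking $P=b+\sigma^2a$, we see that $k_\sigma\ge0$ exactly when $P$ has a root in $[-\lambda_2,-\lambda_1]$. Thus $\sigma_*^2$ is the maximum of $-b/a$ on that interval. At $x=-\lambda_2+u(\lambda_2-\lambda_1)$, with $0<u<1$,
$$-\frac{b(x)}{a(x)}=(\lambda_2-\lambda_1)^2\Big(\frac{a(-\lambda_1)}{1-u}+\frac{a(-\lambda_2)}{u}\Big)^{-1}.$$
The minimum of the sum in parentheses is $\big(\sqrt{a(-\lambda_1)}+\sqrt{a(-\lambda_2)}\big)^2$. ∎

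**Remark.** The property $\sigma_*=\infty$ is complete positivity of $k$ in the sense of Clément and Nohel (1981), and part 1 is classical in that theory. The process $V$ does not depend on $\sigma$, so no stationarity or moment condition on $V$ excludes $\sigma>\sigma_*$.

For example, take $a=1$ and $b(z)=(z+1)(z+2)$, so that $\sigma_*^2=1/4$. For $\sigma^2=1/2$,
$$k_\sigma(t)=2e^{-3t/2}\sin(t/2).$$
With $Y_0=0$ we have $g_\sigma\ge\alpha_0(1-\sigma^2\hat k(0))=3\alpha_0/4$ on $[0,2\pi]$. This COGARCH(1,2) is therefore a GARCH limit on $[0,T]$ exactly when $T\le2\pi$, whatever its non-zero Lévy measure.

The next result applies to pure jump noise as well.

**Theorem 9.** *Let $q\ge2$. Put $\theta=0$ if $b+\sigma^2a$ has at least two real roots, counted with multiplicity. Otherwise let $\theta$ be the smallest positive imaginary part of its roots. If an approximating sequence is classical of order $r_n$, then*
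$$\liminf_n\frac{r_n}{N_n}\ge\min\Big(1,\frac{\pi}{\theta T}\Big),$$
*where $\pi/0=\infty$. In particular, the lower bound equals $1$ when $q=2$ and $\sigma\le\sigma_*$.*

*Proof.* Otherwise $r_n\delta\le R<\min(T,\pi/\theta)$ along a subsequence, for some $R>0$. For $f\in C_c^1(R,T)$ and $0\le s\le R$, define
$$F_{n,f}(s)=\int f(s+u)K^n(du),\qquad F_f(s)=\int_R^Tf(t)k_\sigma(t-s)\,dt .$$
By Theorem 7, $F_{n,f}\to F_f$ in $C^1[0,R]$. Since $f(t_j)=0$ for $j\le r_n$, (3) gives
$$F_{n,f}(0)=\sum_{l=1}^{r_n}\beta_lF_{n,f}(t_l). \tag{15}$$

Each $F_f$ solves the differential equation $(b+\sigma^2a)(-d/ds)F=0$, and $F_f^{(j)}(0)=(-1)^j\int fk_\sigma^{(j)}$. The fraction in (5) is in lowest terms, so the analytic functions $k_\sigma,\dots,k_\sigma^{(q-1)}$ are linearly independent on $(R,T)$. Hence every real solution equals some $F_f$.

There is a solution $H$ with $H(0)=0$, $H'(0)>0$ and $H>0$ on $(0,R]$. Take $e^{-x_2s}-e^{-x_1s}$ for real roots $x_2<x_1$, or $se^{-xs}$ for a multiple real root $x$, or $e^{-xs}\sin\theta s$ for roots $x\pm i\theta$.

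Choose $f_1,f_2$ with $F_{f_1}=H$ and $F_{f_2}(0)=1$, and set
$$H_n=F_{n,f_1}-\frac{F_{n,f_1}(0)}{F_{n,f_2}(0)}F_{n,f_2}.$$
Then $H_n(0)=0$ and $H_n\to H$ in $C^1$, so $H_n>0$ on $(0,R]$ for large $n$. Applied to $H_n$, (15) forces every $\beta_l$ to vanish. But then (15) gives $F_{n,f_2}(0)=0$, whereas this number tends to $1$. ∎

For $\theta=0$ the bound is sharp, since every process (1) is classical of order $N$. Thus, when $q=2$ and $\sigma=0$, two lags suffice under the Nelson–Cao conditions, while Bollerslev's conditions require $(1-o(1))N$ lags.

## 5 The Pseudo Log-Likelihood in the Presence of a Brownian Part

The estimation procedure of Iacus et al. (2015) is set up for noise whose variance comes entirely from jumps. In this section we determine its limiting criterion for arbitrary $\sigma$. Assume that $EL_1=0$, $EL_1^2=1$ and $Y_0$ is deterministic. The data are now $X_i=G_{t_i}-G_{t_{i-1}}$.

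Let $\vartheta=(\bar\alpha,\bar{\mathbf a},\bar B,y_0)$ be a candidate parameter of any order, including the initial state. Call it *admissible* if, on $[0,T]$,
$$\bar k(t)=\bar{\mathbf a}^\top e^{\bar Bt}\mathbf e\ge0,\qquad\bar g(t)=\bar\alpha+\bar{\mathbf a}^\top e^{\bar Bt}y_0>0 .$$
The state recursion of that procedure can be written as
$$y_i=e^{\bar B\delta}y_{i-1}+\gamma_iX_i^2\mathbf e,\qquad\gamma_i=\frac{\bar\alpha+\bar{\mathbf a}^\top e^{\bar B\delta}y_{i-1}}{\bar\alpha+\bar{\mathbf a}^\top y_{i-1}} .$$
The conditional variance assigned to $X_i$ satisfies
$$w_i=\delta(\bar\alpha+\bar{\mathbf a}^\top y_{i-1})+O\big(\delta^2(1+|y_{i-1}|)\big),$$
and we use only this property. Maximizing the pseudo log-likelihood is equivalent to minimizing
$$\ell_n(\vartheta)=\delta\sum_{i=1}^N\Big(\frac{X_i^2}{w_i}+\ln\frac{w_i}{\delta}\Big).$$

**Theorem 10.** *Let $\vartheta$ be admissible and put $W=\bar g+\bar k*d[G]$. Then*
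$$\ell_n(\vartheta)\xrightarrow{P}\ell(\vartheta):=\int_0^T\frac{d[G]_t}{W_{t-}}+\int_0^T\ln W_t\,dt .$$
*Moreover, $E\ell(\vartheta)\ge E\int_0^T(1+\ln V_t)\,dt$. Equality holds if and only if $W=V$, which happens if and only if $\bar k=k_\sigma$ and $\bar g=g_\sigma$ on $[0,T]$.*

*Proof.* By induction and admissibility, the numerator and denominator of each $\gamma_i$ are at least $\min\bar g>0$. Hence $|\gamma_i-1|\le C\delta|y_{i-1}|$ for a constant $C$. As long as $\gamma_1,\dots,\gamma_{i-1}\le2$, we also have $|y_{i-1}|\le C(1+\sum_{j\le N}X_j^2)$.

The last sum is bounded in probability. A second induction therefore shows that $\max_i|y_i|$ is bounded in probability and that $\max_i|\gamma_i-1|\to0$ in probability. Theorem 4 and summation by parts, as in Step 1, give
$$\max_i|w_i/\delta-W_{t_{i-1}}|\xrightarrow{P}0 .$$
Theorem 4 with $H=1/W$, and Riemann sums for $\ln W$, now give the limit of $\ell_n$.

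The compensator of $[G]$ is $\int V\,dt$, so
$$E\ell(\vartheta)-E\int_0^T(1+\ln V_t)\,dt=E\int_0^T\Big(\frac{V_t}{W_t}-1-\ln\frac{V_t}{W_t}\Big)dt .$$
All terms are finite, because $V$ and $W$ have bounded means and are bounded away from zero. The integrand is non-negative and vanishes only where $W_t=V_t$. The last equivalence follows from (6) and Theorem 6. ∎

For $\sigma=0$, the true parameter attains the lower bound. For $\sigma>0$ it does not, because $k\ne k_\sigma$. If $k_\sigma\ge0$ and $g_\sigma>0$ on $[0,T]$, the bound is attained at $(\alpha_\sigma,\mathbf a,B_\sigma,z_0)$. The expected limiting criterion then favors the polynomial $b+\sigma^2a$ over the true polynomial $b$. If (9) fails, no admissible parameter of any order makes the recursion recover the variance process in the limit.
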